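# Learning the Ordering of a Gaussian Linear Structural Equation Model When Outliers Are the Majority

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the corrupted Gaussian linear structural equation model (SEM), each node is independently replaced, with probability at most $\varepsilon$, by an outlier that depends arbitrarily on its parents and is passed on to its children. At $\varepsilon=1/2$ the edge weights cease to be identifiable. This paper asks whether the causal structure is lost at the same point, and shows that it is not. For sufficiently strong edges, the ordering and all ancestor relations can be recovered if and only if $\varepsilon^3<(1-\varepsilon)^2$, that is, $\varepsilon<0.5698\ldots$ For identically distributed observations, the same condition characterizes identifiability of the whole graph. When an ordering is supplied, the exact threshold for recovering the ancestors rises to $(\sqrt5-1)/2=0.6180\ldots$ Both thresholds are attained by one scoring rule from $O(d\log(ep/d))$ samples, where $p$ is the number of nodes and $d$ is the maximum indegree. The required edge strength depends on neither $p$ nor $d$, and the outliers need not be bounded or separated from the genuine observations.

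**Keywords:** breakdown point, causal ordering, directed acyclic graph, identifiability, linear structural equation model, propagating outliers

## 1. Introduction

An outlier in a causal system may be the failure of a single mechanism, to which all downstream mechanisms respond in the usual way. Park (n.d.) formalizes this as the corrupted Gaussian linear SEM and learns its graph by $\ell_1$-regularized least trimmed squares. Because failures are local, the graph can be recovered even when no observation vector is entirely clean.

That study remarks that heavy trimming gives each regression a breakdown point above 50%. This means only that the estimate stays bounded, and its recovery theorems require the bad samples to be a minority. The restriction looks unavoidable. If half of the values of a node are outliers, they can follow a second linear equation, and nothing reveals which equation is genuine.

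This argument, however, concerns the weights. Both equations express the node through its true parents. Can a majority of outliers also falsify the direction of causation, and how large must that majority be?

This paper gives the exact answer in the regime of strong edges.

| Target | Threshold for $\varepsilon$ |
|---|---|
| Recovering an ordering, or all ancestor relations | $0.5698\ldots$, the root of $\varepsilon^3=(1-\varepsilon)^2$ |
| Identifying the whole graph from the distribution | the same root |
| Recovering all ancestor relations, given an ordering | $0.6180\ldots$, the root of $\varepsilon^2=1-\varepsilon$ |

The thresholds exceed one half because a false equation involving a non-ancestor gains support over the true equation only when two nodes fail together. The proposed algorithm exploits this by comparing equations on the observations where their predictions disagree. A three-node chain that cannot be distinguished from its reversal shows that no method tolerates more outliers.

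Section 2 gives the model and reviews earlier work. Section 3 defines the problem and presents the three-node example. Section 4 introduces the algorithm, with the breakdown points in Section 4.1, the guarantees in Section 4.2, and further lower bounds in Section 4.3. Section 5 discusses limitations. The proofs are in the appendices.

## 2. Preliminaries

### 2.1 Corrupted Gaussian Linear SEMs

Let $G$ be a directed acyclic graph (DAG) on $V=\{1,\dots,p\}$. Write $\mathrm{Pa}(j)$, $\mathrm{An}(j)$ and $\mathrm{De}(j)$ for the parents, ancestors and descendants of $j$, none of which contains $j$. An *ordering* lists every node after its parents. The *ancestor relation* is the family $(\mathrm{An}(j))_{j\in V}$. A set is *ancestral* if it contains the ancestors of all its members. An edge is a *shortcut* if a longer directed path joins its endpoints.

Let $\beta_j=(\beta_{k,j})_{k\in V}$ have support $\mathrm{Pa}(j)$. Observation $i\in\{1,\dots,n\}$ is generated by

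$$
X_j^{(i)}=\begin{cases}\langle\beta_j,X^{(i)}\rangle+\sigma_jZ_j^{(i)},&Y_j^{(i)}=0,\\[2pt] f_{ij}\big(X^{(i)}_{\mathrm{Pa}(j)},U_j^{(i)}\big),&Y_j^{(i)}=1.\end{cases}\tag{1}
$$

The variables $Y_j^{(i)}\sim\mathrm{Bernoulli}(\varepsilon)$, $Z_j^{(i)}\sim N(0,1)$ and $U_j^{(i)}\sim\mathrm{Unif}[0,1]$ are mutually independent and unobserved. The $f_{ij}$ are arbitrary measurable functions. This is Equation (4) of Park (n.d.), without the requirement that outliers be Gaussian given their parents. The model is *homogeneous* if $f_{ij}$ does not depend on $i$.

Throughout, $\alpha=1-\varepsilon$, and inequalities between measures hold on every measurable set. Model (1) is equivalent to requiring that the observations be independent and that each factorize over $G$ with conditional laws

$$
K_{ij}(\,\cdot\mid x_{\mathrm{Pa}(j)})\ \ge\ \alpha\,N(\langle\beta_j,x\rangle,\sigma_j^2).\tag{2}
$$

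In particular, it covers all outlier probabilities $p_{ij}\le\varepsilon$.

Fix $0<\sigma_{\min}\le\sigma_{\max}$ and $1\le d<p$. The class $\mathcal M(\varepsilon,b)$ consists of all models (1) with indegree at most $d$, with $\sigma_j\in[\sigma_{\min},\sigma_{\max}]$, and with $|\beta_{k,j}|\ge b$ on every edge. It grows with $\varepsilon$.

### 2.2 Existing Results

Without outliers, Peters and Bühlmann (2014) prove identifiability under equal error variances, and Chen et al. (2019) build an ordering one source at a time. Gao et al. (2022) and Daskalakis et al. (2025) obtain sample bounds of order $d\log(p/d)$, the latter without condition number assumptions.

With outliers, the closest work is Park (n.d.). Its Assumption 6 requires that fewer than half of the observations be outliers on a given node or one of its children. Under independent contamination and maximum outdegree $D$, this asymptotically forces $\varepsilon\le1-2^{-1/(D+1)}$, which is about $0.29$ for a chain. Its Assumptions 7 and 11 bound the size of the outliers and keep them away from the conditional mean. In return, it allows weak edges and recovers every edge. Kumar et al. (2024) disentangle mixtures of a fixed number of Gaussian single-node interventions, whereas most nodes may fail simultaneously in (1).

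For a single equation with clean covariates, Diakonikolas et al. (2026) prove consistency at a fixed level of covariate-dependent contamination. Beyond one half, regression methods typically return a list of answers (Karmalkar et al., 2019; Raghavendra and Yau, 2020) or assume that the corruption ignores the covariates (d'Orsi et al., 2021). The present paper obtains a single answer from a majority of outliers that may depend arbitrarily on their parents.

## 3. Outlier Majorities

**Definition 1** *A feature of the graph is* recoverable at level $\varepsilon$ *if there is a finite $b$ such that, for all $p$ and $d$, some estimator has worst-case error probability over $\mathcal M(\varepsilon,b)$ tending to zero as $n\to\infty$. An estimated ordering is correct if it is any ordering of $G$.*

Two elementary obstructions appear at one half. First, the kernel $\frac12N(\beta x,1)+\frac12N(\beta'x,1)$ satisfies (2) for both $\beta$ and $\beta'$, so the weights are lost.

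Second, suppose the outliers could occupy an arbitrary half of the observations. Generate one half from $1\to2$ and the other from $2\to1$. Either graph explains the data by declaring both nodes corrupted in the other half. Any gain beyond one half must therefore come from the independent failures in (1).

The next result limits that gain. Lower bounds are stated for unit error variances, since rescaling gives any common variance.

**Theorem 2 (Reversal of a Chain)** *Let $1/2<\varepsilon<1$ and $\beta\ne0$ satisfy*

$$
(\alpha^2-\varepsilon^3)\sqrt{1+\beta^2+\beta^4}\ \le\ \alpha^2\,(1-\alpha^2/\varepsilon^2).\tag{3}
$$

*Then one distribution is a homogeneous corrupted SEM for both $1\to2\to3$ and $3\to2\to1$, with all weights equal to $\beta$. If $\varepsilon^3\ge\alpha^2$, this holds for every $\beta\neq0$.*

The proof is in Appendix A. The two chains have no ordering in common, so no sample size helps.

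## 4. Algorithm and Robust Identifiability

The candidate equations for node $j$ are

$$
\Theta_j=\{\theta\in\mathbb R^p:\ \theta_j=0,\ |\mathrm{Supp}(\theta)|\le d,\ |\theta_k|\ge b\text{ for all }k\in\mathrm{Supp}(\theta)\}.
$$

This set contains $0$ and $\beta_j$. Given a margin $\gamma\in(0,1)$, put $t=\sigma_{\max}\sqrt{2\log(4/\gamma)}$. For a candidate $\theta\in\Theta_j$ and a challenger $u\in\Theta_j$, define

$$
H=\{x:|x_j-\langle\theta,x\rangle|\le t\},\qquad W=\{x:|\langle\theta-u,x\rangle|>2t\}.
$$

The candidate fits on $H$, and the two equations disagree on $W$. A genuine equation should fit about a fraction $\alpha$, or more, of the observations in $W$. This suggests the score

$$
\widehat s_j(\theta,u)=\frac1n\sum_{i=1}^n\Big(\mathbf 1\{X^{(i)}\in H\cap W\}-\alpha\mathbf 1\{X^{(i)}\in W\}\Big).\tag{4}
$$

For $A\subset V\setminus\{j\}$, say that $\theta$ *survives* $A$ if $\widehat s_j(\theta,u)\ge-\gamma/4$ for every $u\in\Theta_j$ supported in $A$. Let $S_j(A)$ be the union of the supports of all surviving candidates. Only the challengers are confined to $A$.

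> **Algorithm 1: Ordering and Ancestor Estimation**
>
> **Input:** the sample and $\varepsilon,\gamma,b,d,\sigma_{\max}$.
>
> Set $A=\emptyset$. For $r=1,\dots,p$:
> 1. Choose any $j\notin A$ with $S_j(A)\subset A$, and report failure if none exists.
> 2. Set $\widehat\pi_r=j$ and $\widehat S_j=S_j(A)$, and add $j$ to $A$.
>
> **Return:** $\widehat\pi$ and the graph $\widehat G$ with parent sets $\widehat S_j$.
>
> *If an ordering is supplied,* let $A$ be the predecessors of $j$. Take $\widehat S_j$ to be the union of the supports of the candidates that are supported in $A$ and survive $A$.

The algorithm never selects one equation, which would be impossible. It adds a node once all its surviving equations involve only nodes already placed. The forward search follows Chen et al. (2019). Comparing two hypotheses on a set where they disagree is in the spirit of the Scheffé tournaments of Devroye and Lugosi (2001).

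For fixed $d$, the running time is polynomial in $n$ and $p$. Indeed, for each pair of supports, (4) is constant on the faces of an arrangement of $4n$ hyperplanes in at most $2d$ dimensions. The rejected candidates with a given support thus form a union of polynomially many projected polyhedra. One further arrangement decides whether any candidate remains.

### 4.1 Breakdown Point

**Theorem 3 (Exact Breakdown Points)** *Let $0\le\varepsilon<1$.*

*(a) An ordering is recoverable at level $\varepsilon$ if and only if $\varepsilon^3<(1-\varepsilon)^2$. The same holds for the ancestor relation.*

*(b) If an ordering is supplied, the ancestor relation is recoverable at level $\varepsilon$ if and only if $\varepsilon^2<1-\varepsilon$.*

*(c) There is a finite $b$ such that, for all $p$ and $d$, the whole graph is identifiable among the homogeneous models in $\mathcal M(\varepsilon,b)$, if and only if $\varepsilon^3<(1-\varepsilon)^2$.*

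*Parts (a) and (b) remain true if only homogeneous models are considered.*

Sufficiency follows from Theorem 7 and Corollary 8 below, and necessity from Theorems 2 and 9.

The cubic has a simple explanation. Suppose that $\theta$ involves a non-ancestor $k$ of $j$, and challenge it with $\beta_j$. When $k$ is genuine, which has probability $\alpha$, its fresh noise makes the equations disagree and makes $\theta$ miss. For $\theta$ to fit where they disagree, both $j$ and $k$ must fail, which has probability $\varepsilon^2$. Up to small errors, $\theta$ therefore fits at most a fraction $\varepsilon^2/(\varepsilon^2+\alpha)$ of $W$. This is below $\alpha$ exactly when $\varepsilon^3<\alpha^2$.

### 4.2 Theoretical Guarantees

Since the classes are nested, it suffices to treat $\varepsilon\ge1/2$, which is assumed in this subsection.

**Assumption 4** *The minimum edge weight satisfies*

$$
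b\ \ge\ \frac{4\,\sigma_{\max}}{\gamma\,\sigma_{\min}}\sqrt{\log(4/\gamma)}.
$$

No upper bound on the weights, the outdegree or the condition number is imposed.

#### 4.2.1 Separation of the Scores

Let $s_j=\mathbb E\,\widehat s_j$.

**Lemma 5** *Consider a model in $\mathcal M(\varepsilon,b)$ under Assumption 4, and let $\theta,u\in\Theta_j$.*

*(a) If $\mathrm{Supp}(u)\cap\mathrm{De}(j)=\emptyset$, then $s_j(\beta_j,u)\ge-\gamma/8$.*

*(b) If $\mathrm{Supp}(\theta)\not\subset\mathrm{An}(j)$, then $s_j(\theta,\beta_j)\le\varepsilon^3-\alpha^2+5\gamma/8$.*

*(c) If $\mathrm{Supp}(\theta)\not\subset\mathrm{An}(j)$ and $\mathrm{Supp}(\theta)\cap\mathrm{De}(j)=\emptyset$, then $s_j(\theta,\beta_j)\le\varepsilon^2-\alpha+5\gamma/8$.*

**Lemma 6** *There is an absolute constant $C$ such that, if $\delta\in(0,1)$ and*

$$
n\ \ge\ \frac{C}{\gamma^2}\Big(d\log\frac{ep}{d\gamma}+\log\frac1\delta\Big),\tag{5}
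$$

*then $\sup_{j,\theta,u}|\widehat s_j(\theta,u)-s_j(\theta,u)|<\gamma/8$ with probability at least $1-\delta$.*

The lemmas are proved in Appendices B and C.

#### 4.2.2 Ordering and Ancestor Recovery

**Theorem 7 (Recovery)** *Set $\gamma=\alpha^2-\varepsilon^3$, or $\gamma=\alpha-\varepsilon^2$ if an ordering is supplied. Suppose that $\gamma>0$ and that Assumption 4 and (5) hold. Then, for every model in $\mathcal M(\varepsilon,b)$, with probability at least $1-\delta$, Algorithm 1 returns an ordering of $G$ and sets satisfying*

$$
\mathrm{Pa}(j)\subset\widehat S_j\subset\mathrm{An}(j)\qquad\text{for all }j\in V.
$$

*On this event, $\widehat G$ and $G$ have the same ancestor relation. If $G$ has no shortcuts, deleting the shortcuts of $\widehat G$ gives exactly $G$.*

Graphs without shortcuts include polytrees and networks whose edges join consecutive layers. In the population, shortcuts are determined as well.

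**Corollary 8 (Identifiability)** *Let $\gamma=\alpha^2-\varepsilon^3>0$ and let Assumption 4 hold. Two homogeneous models in $\mathcal M(\varepsilon,b)$ with the same distribution have the same DAG.*

Both results are proved in Appendix D.

### 4.3 Lower Bounds

**Theorem 9 (Supplied Ordering)** *Let $\varepsilon^2\ge\alpha$, $p\ge3$ and $d\ge2$. For every $b$ and $n$, every estimator of the ancestor relation has worst-case error probability at least $1/2$ over the homogeneous models in $\mathcal M(\varepsilon,b)$, even when an ordering is supplied.*

The factors $\gamma^{-2}$ and $d\log(p/d)$ in (5) are each necessary for the problem with unknown ordering, the second up to a logarithmic factor.

**Proposition 10 (Sample Size)** *Let $\varepsilon>1/2$, $\gamma=\alpha^2-\varepsilon^3>0$, $p\ge3$ and $b>0$. The worst-case error probability over $\mathcal M(\varepsilon,b)$ is at least $1/4$*

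*(a) for every estimator of an ordering, if $n\le\alpha^2(2\varepsilon-1)/(8\gamma^2)$;*

*(b) for every estimator of the ancestor relation, if $\binom{p-1}{d}\ge4$ and $2n\log(1+db^2)\le\log\binom{p-1}{d}$.*

Finally, Theorem 7 cannot be extended to shortcuts, however strong they are.

**Proposition 11 (Shortcuts)** *Let $\varepsilon\ge1/2$. Fix any nonzero weights on the triangle with edges $1\to2$, $2\to3$ and $1\to3$. For every $b$ and $n$, every test between the corrupted versions of this triangle and the models in $\mathcal M(\varepsilon,b)$ with graph $1\to2\to3$ has worst-case error probability at least $1/2$.*

These three results are proved in Appendices E to G.

## 5. Discussion and Future Works

The ordering of a corrupted SEM is more robust than its weights. For $1/2\le\varepsilon<0.5698\ldots$, outliers can make it impossible to single out any structural equation with a parent, yet all ancestor relations can be learned from a number of samples logarithmic in $p$.

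The main restriction is edge strength. At $\varepsilon=1/2$ with equal variances and unknown ordering, Assumption 4 holds for $b=60$, a constant that has not been optimized. Some such restriction is necessary: by (3), $b$ must grow at least like $\gamma^{-1/2}$ as $\gamma=\alpha^2-\varepsilon^3$ decreases to zero. Assumption 4 asks for order $\gamma^{-1}\sqrt{\log(1/\gamma)}$. Closing this gap, and finding the threshold at each fixed $b$, remain open.

The algorithm enumerates supports, and no numerical performance is claimed for it. Whether the same thresholds can be reached in time polynomial in $d$ is also open.

## Appendix A. Proof for Theorem 2

For a law $M$ of $(X_1,X_2)$, let $T_2M$ be obtained by keeping $X_1$ and redrawing $X_2\sim N(\beta X_1,1)$. Let $T_1M$ be obtained by keeping $X_2$ and redrawing $X_1\sim N(\beta X_2,1)$. These Gibbs-type updates are linear and idempotent.

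Let $M_0$ be the law with $X_1\sim N(0,1)$ and $X_2=0$, so that $T_1M_0=M_0$. For $m\ge1$, put $M_m=T_2M_{m-1}$ if $m$ is odd and $M_m=T_1M_{m-1}$ if $m$ is even. With $\rho=\alpha/\varepsilon<1$, define

$$
M=\sum_{m\ge0}w_mM_m,\qquad w_m=(1-\rho)\rho^m .
$$

Since $\alpha(w_{m-1}+w_m)=w_m$,

$$
\alpha T_2M=\sum_{m\text{ odd}}w_mM_m\le M,\qquad
\alpha T_1M=\alpha w_0M_0+\sum_{m\ge2\text{ even}}w_mM_m\le M.
$$

By disintegration, the conditional laws of $M$ can be chosen so that

$$
M(X_2\in\cdot\mid X_1=x)\ge\alpha N(\beta x,1),\qquad M(X_1\in\cdot\mid X_2=x)\ge\alpha N(\beta x,1).\tag{6}
$$

Let $\nu$ be the law of $X_1$ under $M$. Under $M_0$ and $M_1$, which have total weight $1-\rho^2$, we have $X_1\sim N(0,1)$. Under $M_2$ and $M_3$, which have total weight $\rho^2(1-\rho^2)$, we have $X_1\sim N(0,v)$ with $v=1+\beta^2+\beta^4$. Comparing densities gives $N(0,v)\ge v^{-1/2}N(0,1)$, and hence

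$$
\nu\ \ge\ (1-\rho^2)(1+\rho^2v^{-1/2})\,N(0,1).\tag{7}
$$

Because $\alpha-(1-\rho^2)=(\alpha^2-\varepsilon^3)/\varepsilon^2$, condition (3) says exactly that the coefficient in (7) is at least $\alpha$.

Define a law $P$ on $\mathbb R^3$ as follows. Draw $X_2$ from its marginal under $M$, and then draw $X_1$ and $X_3$ independently from $M(X_1\in\cdot\mid X_2)$. This law factorizes along $1\to2\to3$. Its three factors are $\nu$ and the two kernels in (6), so (2) holds at every node. Since $P$ is invariant under exchanging $X_1$ and $X_3$, the same is true along $3\to2\to1$. ∎

## Appendix B. Proof for Lemma 5

It suffices to prove each bound for one observation and then average, so the index $i$ is dropped. Call $(Y_k,Z_k,U_k)$ the *inputs* of node $k$. Variables outside $\{k\}\cup\mathrm{De}(k)$ are functions of the inputs of the other nodes. The expected score is

$$
s=\Pr(H\cap W)-\alpha\Pr(W)=\varepsilon\Pr(H\cap W)-\alpha\Pr(H^c\cap W).\tag{8}
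$$

The bound $\Pr(|Z|>z)\le e^{-z^2/2}$ gives $\Pr(\sigma_j|Z_j|>t)\le\gamma/4$. Recall also that $\alpha\le1/2$.

**(a)** The event $W$ depends only on variables outside $\{j\}\cup\mathrm{De}(j)$, so it is independent of $(Y_j,Z_j)$. The event $H$ contains $\{Y_j=0,\ \sigma_j|Z_j|\le t\}$. Thus $\Pr(H\cap W)\ge\alpha(1-\gamma/4)\Pr(W)$, and $s\ge-\gamma/8$.

**(b)** Let $k$ be the last element of $\mathrm{Supp}(\theta)\setminus\mathrm{An}(j)$ in some ordering of $G$. Then $k\ne j$ and $\beta_{k,j}=0$. The node $k$ has no descendant in $\{j\}\cup\mathrm{An}(j)$, since otherwise it would be an ancestor of $j$. By its choice, it has no descendant in $\mathrm{Supp}(\theta)\setminus\mathrm{An}(j)$ either. Consequently, on $\{Y_k=0\}$,

$$
X_j-\langle\theta,X\rangle=R_1-\theta_k\sigma_kZ_k,\qquad \langle\theta-\beta_j,X\rangle=R_2+\theta_k\sigma_kZ_k,
$$

where $(R_1,R_2)$ is independent of the inputs of $k$.

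Given $(R_1,R_2)$ and $Y_k=0$, the event $H\cup W^c$ confines $\theta_k\sigma_kZ_k$ to two intervals of total length $6t$. By Assumption 4, the event $N_1=\{Y_k=0\}\cap(H\cup W^c)$ therefore satisfies

$$
\Pr(N_1)\le\alpha\,\frac{6t}{\sqrt{2\pi}\,b\,\sigma_{\min}}\le\alpha\,\frac{6\gamma}{4\sqrt\pi}\le\frac\gamma2 .
$$

The event $N_2=\{Y_j=0,\ \sigma_j|Z_j|>t\}$ has probability at most $\gamma/8$.

On $H\cap W$, the triangle inequality gives $|X_j-\langle\beta_j,X\rangle|>t$, so either $Y_j=1$ or $N_2$ occurs. Moreover, either $Y_k=1$ or $N_1$ occurs. Hence

$$
H\cap W\ \subset\ \big(W\cap\{Y_j=Y_k=1\}\big)\cup(N_1\cap W)\cup N_2 .\tag{9}
$$

It follows that $\Pr(H\cap W)\le\varepsilon^2+\Pr(N_1)+\Pr(N_2)$. Also $H^c\cap W\supset\{Y_k=0\}\setminus N_1$, so $\Pr(H^c\cap W)\ge\alpha-\Pr(N_1)$. The second form of (8) yields

$$
s\le\varepsilon^3-\alpha^2+\Pr(N_1)+\Pr(N_2)\le\varepsilon^3-\alpha^2+5\gamma/8 .
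$$

**(c)** Keep the notation of (b), and let $w=\Pr(W\cap\{Y_k=1\})\le\varepsilon$. Under the additional hypothesis, $W\cap\{Y_k=1\}$ is independent of $Y_j$. So (9) gives

$$
\Pr(H\cap W)\le\varepsilon w+\Pr(N_1\cap W)+\Pr(N_2).
$$

Furthermore, $\Pr(W)=w+\alpha-\Pr(N_1\cap W^c)$. The first form of (8) and $\varepsilon\ge\alpha$ give

$$
s\le(\varepsilon-\alpha)w-\alpha^2+\Pr(N_1)+\Pr(N_2)\le(\varepsilon-\alpha)\varepsilon-\alpha^2+5\gamma/8 .
$$

Finally, $(\varepsilon-\alpha)\varepsilon-\alpha^2=\varepsilon^2-\alpha$. ∎

## Appendix C. Proof for Lemma 6

Fix the sample, a node $j$, and two sets of size $d$ containing the supports of $\theta$ and $u$. The vector of the $n$ summands in (4) is determined by the signs of $4n$ affine functions of $2d$ variables. The standard face count for hyperplane arrangements bounds the number of sign vectors by

$$
\sum_{l\le2d}2^l\binom{4n}{l}\le(4en/d)^{2d}.
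$$

Over all nodes and supports, there are thus at most $N=p\,(ep/d)^{2d}(4en/d)^{2d}$ vectors of summands.

Each summand lies in $[-\alpha,\varepsilon]$, an interval of length one. Apply symmetrization, the maximal inequality for finitely many Rademacher sums, and the bounded differences inequality (Boucheron et al., 2013). These require independent, but not identically distributed, observations. With probability at least $1-\delta$,

$$
\sup_{j,\theta,u}|\widehat s_j-s_j|\le2\sqrt{\frac{2\log(2N)}n}+\sqrt{\frac{\log(1/\delta)}{2n}} .
$$

Since $\log p\le d\log(ep/d)$, we have $\log N\le3d\log(ep/d)+2d\log(4en/d)$. Under (5) with $C$ large enough, both terms are smaller than $\gamma/16$. ∎

## Appendix D. Proof for Theorem 7 and Corollary 8

**Theorem 7.** Work on the event of Lemma 6, and first let $\gamma=\alpha^2-\varepsilon^3$. Suppose that $A$ is ancestral and $j\notin A$. Two facts hold.

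1. The set $A$ contains no descendant of $j$. By Lemma 5(a), $\beta_j$ survives $A$. Hence $\mathrm{Pa}(j)\subset S_j(A)$.
2. If $\mathrm{Pa}(j)\subset A$, then $\beta_j$ is a permitted challenger. By Lemma 5(b), every $\theta$ with $\mathrm{Supp}(\theta)\not\subset\mathrm{An}(j)$ has $\widehat s_j(\theta,\beta_j)<-3\gamma/8+\gamma/8=-\gamma/4$. Hence $S_j(A)\subset\mathrm{An}(j)\subset A$.

Thus $S_j(A)\subset A$ if and only if $\mathrm{Pa}(j)\subset A$. Such a node exists whenever $A\ne V$, and adding it keeps $A$ ancestral. Induction from $A=\emptyset$ shows that $\widehat\pi$ is an ordering and that $\mathrm{Pa}(j)\subset\widehat S_j\subset\mathrm{An}(j)$.

If an ordering is supplied, the predecessors of $j$ contain $\mathrm{Pa}(j)$ and no descendant of $j$. The same two facts apply to candidates supported on those predecessors, with Lemma 5(c) in place of Lemma 5(b).

The inclusions imply that the ancestor relations agree. The last claim follows because the edges that are not shortcuts are exactly the covering pairs of the ancestor relation. ∎

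**Corollary 8.** Apply Theorem 7 with $\delta<1/2$. The output has the same law under both models, so their ancestor relations coincide. In particular, they share an ordering.

Fix $j$, and let $A$ be its predecessors in that ordering. The kernels $K_j$ and $K_j'$ of the two models are both versions of the law of $X_j$ given $X_A$. By (2), the law of $X_A$ dominates $\alpha^{|A|}$ times a nondegenerate Gaussian law. The two kernels therefore agree for Lebesgue-almost every $x_A$.

Suppose that $k$ is a parent of $j$ in the first model only. By Fubini's theorem, the other coordinates of $x_A$ can be fixed so that the kernels agree for almost every $x_k$. The probability measure $K_j'$ does not depend on $x_k$. Yet, for some constant $c$, it dominates $\alpha N(c+\beta_{k,j}x_k,\sigma_j^2)$ for almost every $x_k$. It then gives mass at least $\alpha/2$ to each of infinitely many disjoint intervals, which is impossible. By symmetry, the parent sets are equal. ∎

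## Appendix E. Proof for Theorem 9

A worst-case error is at least the average error under any prior on the outlier functions. It therefore suffices to find mixtures of models with different ancestor relations whose sample laws are arbitrarily close in total variation. Use three nodes labeled and ordered $0,1,2$, leave any others isolated, and take $\beta\ge\max(b,2)$.

The first graph has edges $0\to1$ and $0\to2$, both of weight $\beta$, and $X_0\sim N(0,1)$. Partition $\mathbb R$ into intervals of length $h$. Independently for each interval, draw a pair $(a,c)$ with $a\sim N(0,1)$ and $c\mid a\sim N(\beta a,1)$. Let the outliers at nodes 1 and 2 be $\beta X_0+a$ and $\beta X_0+c$, using the pair of the interval that contains $X_0$. Every realization of the pairs defines a homogeneous model in $\mathcal M(\varepsilon,b)$.

Put $\xi_l=X_l-\beta X_0$ for $l=1,2$. With probability at least $1-n^2h$, the $n$ values of $X_0$ lie in distinct intervals. Given any such values, and averaging over the prior, the $n$ pairs $(\xi_1,\xi_2)$ are independent with

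$$
\xi_1\sim N(0,1),\qquad \xi_2\mid\xi_1\sim\varepsilon^2N(\beta\xi_1,1)+\varepsilon\alpha N(0,1+\beta^2)+\alpha N(0,1).\tag{10}
$$

For the second model, draw $X_0\sim N(0,1)$, draw $(\xi_1,\xi_2)$ independently of it from (10), and set $X_l=\beta X_0+\xi_l$. Since $\varepsilon^2\ge\alpha$, this law satisfies (2) for the equations

$$
X_1=\beta X_0+Z_1,\qquad X_2=(\beta-\beta^2)X_0+\beta X_1+Z_2 .
$$

All weights have modulus at least $b$, and node 1 is now an ancestor of node 2. The two sample laws are within $n^2h$ in total variation. Letting $h\to0$ completes the proof. ∎

## Appendix F. Proof for Proposition 10

**(a)** Take $P$ and $\nu$ from Appendix A with $\beta=b$. Their construction, the bounds (6), and the bound $\nu\ge(1-\rho^2)N(0,1)$ do not require (3).

Let $\lambda=\gamma/\alpha^2\in(0,1)$. Obtain $P_1$ from $P$ by changing the law of $X_1$ to $(1-\lambda)\nu+\lambda N(0,1)$ and keeping the conditional law of $(X_2,X_3)$. Since $(1-\lambda)(1-\rho^2)+\lambda=\alpha$, the law $P_1$ is a corrupted SEM for $1\to2\to3$. Its mirror image $P_3$ is one for $3\to2\to1$.

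The density of $N(0,1)$ with respect to $\nu$ is at most $1/(1-\rho^2)$. Hence, for $l=1,3$,

$$
\mathrm{KL}(P_l\|P)\le\chi^2(P_l\|P)\le\frac{\lambda^2\rho^2}{1-\rho^2}=\frac{\gamma^2}{\alpha^2(2\varepsilon-1)} .
$$

For the stated $n$, Pinsker's inequality puts each $P_l^{\otimes n}$ within $1/4$ of $P^{\otimes n}$ in total variation. They are therefore within $1/2$ of each other, and one of the two error probabilities is at least $1/4$.

**(b)** Use no outliers. Let nodes $1,\dots,p-1$ be sources, and give node $p$ a uniformly random set of $d$ parents with weights $b$. The sources are independent of this set. The variable $X_p$ has variance $1+db^2$, and has variance one given the sources and the set. The sample thus carries at most $\frac n2\log(1+db^2)\le\frac14\log\binom{p-1}d$ nats about the set. Fano's inequality gives an error probability of at least $1-\frac14-\frac12=\frac14$. ∎

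## Appendix G. Proof for Proposition 11

The construction hides one variable in the low-order digits of another, an idea used by Shah and Peters (2020) for conditional independence testing. By nesting, assume $\varepsilon=1/2$. Write $a=\beta_{1,2}$, $c=\beta_{2,3}$ and $\beta=\beta_{1,3}$. Choose $c'\ge b$, and let $L\ge b$ be large. The law

$$
\begin{aligned}
X_1&\sim N(0,1),\\
X_2\mid X_1&\sim\tfrac12N(aX_1,1)+\tfrac12N(LX_1,1),\\
X_3\mid X_1,X_2&\sim\tfrac12N(cX_2+\beta X_1,1)+\tfrac12N(c'X_2,1)
\end{aligned}\tag{11}
$$

is a corrupted version of the triangle.

Now consider the chain with weights $L$ and $c'$, and with $X_1\sim N(0,1)$. Define a prior on its outlier functions by drawing independent $D_i\sim\mathrm{Unif}[0,1]$. Let $\Phi$ be the standard normal distribution function.

In observation $i$, the outlier at node 2 is a draw from $N(aX_1,1)$, rounded up to the lattice $L^{-1}(\mathbb Z+D_i+\Phi(X_1))$. The outlier at node 3 is a draw from $N(cX_2+\beta g_i(X_2),1)$, where

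$$
g_i(x)=\begin{cases}x/L,&|x|>\sqrt L,\\ \Phi^{-1}\big((Lx-D_i)\bmod1\big),&|x|\le\sqrt L,\end{cases}
$$

with the convention $\Phi^{-1}(0)=0$. Each outlier depends on the other nodes only through its parent.

Let $L\to\infty$. If node 2 is genuine, then with probability tending to one $|X_2|>\sqrt L$, and so $g_i(X_2)=X_1+Z_2/L$. If it is an outlier, then with probability tending to one $|X_2|\le\sqrt L$, and so $g_i(X_2)=X_1$. Replacing $g_i(X_2)$ by $X_1$ therefore changes the law of an observation, in total variation, by at most

$$
\mathbb E\min\{1,\ |\beta|\,|g_i(X_2)-X_1|\}\to0 .
$$

After this replacement, $D_i$ enters only through the rounding. Averaged over $D_i$, the rounding adds an independent $\mathrm{Unif}[0,1/L]$ variable, and removing it costs at most $1/L$ in total variation. What remains is (11). For fixed $n$, the distance between the two sample laws thus tends to zero. ∎
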